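\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bg}{\mathrm{top}}
\newcommand{\sm}{\mathrm{bot}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Principal Components under Adversarial Perturbations:\\ Vanishing Error and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the top-$r$ principal subspace of a Gaussian in $\R^n$ from $m$ samples, each of which an adversary may move by $\delta$ in $\ell_q$ norm. Let $\kappa$ be the $q\to2$ norm of the projector onto the subspace. For a well-conditioned spectrum, Awasthi, Chen and Vijayaraghavan gave an efficient algorithm with squared error $O(\sqrt r\kappa\delta)+\eps$ from $O(r^2\kappa^4n^{4/q}\log n/\eps^2)$ samples, and a lower bound that matches the first term up to logarithms.

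We show that this term is not a floor. With polynomially many samples, an efficient algorithm replaces it by $O(r\kappa\delta/\sqrt{r+\log m})$, so the error tends to zero while $\delta$ stays fixed. For bounded rank we prove a lower bound that matches up to a constant factor. We also recover the earlier guarantee from far fewer samples. For $q=\infty$ we need $O(r\kappa^4\log n+r\kappa^2(r+\log n)/\eps^2)$, and the second term is necessary for every estimator. For each $q>2$ the dependence on $n$ is logarithmic, which answers a question of those authors. Finally, for general spectra our subspace error depends on the $r$th eigenvalue where theirs depends on the largest.
\end{abstract}

\section{Introduction}

Data are often rounded, compressed or tampered with before a learning algorithm sees them. Robust statistics asks how much accuracy this costs. The usual answer consists of a sampling error, which decays with the number of samples, and a corruption error, which does not. In this paper we consider corruptions that move every sample by a small amount. We show that for principal component analysis of Gaussian data both errors decay, and we study how fast.

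\paragraph{Adversarial Perturbation model.}
We work in the model of Awasthi, Chen and Vijayaraghavan~\cite{ACV}. Fix $q\in(2,\infty]$.
\begin{enumerate}
\item Points $A^*_1,\dots,A^*_m\in\R^n$ are drawn independently from $\calN(0,\Sigma^*)$.
\item An adversary who sees all of them hands us $\wt A_1,\dots,\wt A_m$, where $\norm{\wt A_j-A_j^*}_q\le\delta$ for each $j$.
\end{enumerate}
An unknown mean can be removed by taking normalized differences of pairs, which halves $m$ and multiplies $\delta$ by $\sqrt2$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma^*$, with $\lambda_r>\lambda_{r+1}$. We wish to estimate the projector $\Pi^*$ onto the top $r$ eigenvectors, and the matrix $\Sigma^*_\bg=\Pi^*\Sigma^*\Pi^*$.

\paragraph{Warm up: Variance Estimation.}
Take $n=1$ and variance $\sigma^2$. The adversary can bias the sample variance by about $\sigma\delta$, however large $m$ is. Now consider $\log\frac1m\sum_j\exp(t\wt A_j)$. On clean data this is close to $t^2\sigma^2/2$ for $t$ up to about $\sqrt{\log m}/\sigma$. The adversary can change it by at most $t\delta$. The signal is quadratic in $t$ and the corruption is linear, so we learn $\sigma^2$ to within about $\sigma\delta/\sqrt{\log m}$. Our task is to obtain this gain in high dimension, in polynomial time, and with $m$ possibly much smaller than $n$.

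\paragraph{Parameters.}
As in \cite{ACV}, we assume a bound $\norm{\Pi^*}_{q\to2}\le\kappa$ on the \emph{robustness parameter}. We write
\[
\theta=\frac{\lambda_r-\lambda_{r+1}}{\lambda_r},\qquad
\alpha=\frac{\sqrt{\lambda_r}\,\kappa\delta}{\lambda_r-\lambda_{r+1}},\qquad
\psi_m=\frac{r\alpha}{\sqrt{r+\log m}} .
\]
Thus $\psi_m\le\sqrt r\alpha$, and $\psi_m\to0$ as $m\to\infty$. In this notation, the main theorem of \cite{ACV} (Theorem~3.1 there) assumes that $\sqrt{\lambda_1/\lambda_r}\sqrt r\alpha$ is below a small constant, and achieves in polynomial time
\begin{equation}\label{eq:old}
\norm{\wh\Pi-\Pi^*}_F^2\le O\Big(\sqrt{\tfrac{\lambda_1}{\lambda_r}}\,\sqrt r\alpha\Big)+\eps
\qquad\text{when}\qquad
m\ge C\,\frac{\lambda_1^2}{\lambda_r^2}\cdot\frac{r^2\kappa^4n^{4/q}\log n}{\theta^2\eps^2}.
\end{equation}

\subsection{Our Results}

We state the results here for $q=\infty$. Throughout, $C_0$ is a sufficiently large universal constant.

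\begin{theorem}[Algorithm]\label{ithm:alg}
Suppose $\sqrt r\alpha\le1/C_0$ and $\eps\in(0,1]$, and let
\[
m_0=\frac{C_0\,r}{\theta^2}\Big(\kappa^4\log n+\frac{\kappa^2(r+\log n)}{\eps^2}\Big).
\]
Given $r$ and $\kappa$, one can compute in polynomial time a rank-$r$ projector $\wh\Pi$ with $\norm{\wh\Pi}_{\infty\to2}\le4\kappa$ such that, with probability $0.99$,
\begin{align*}
\text{\rm(i)}\quad&\norm{\wh\Pi-\Pi^*}_F^2\le O(\sqrt r\alpha)+\eps&&\text{if }m\ge m_0,\\
\text{\rm(ii)}\quad&\norm{\wh\Pi-\Pi^*}_F^2\le O\big(\psi_m+\min\{\psi_m/\theta,\ r\alpha^2\}\big)+\eps&&\text{if }m\ge m_0^{12}.
\end{align*}
\end{theorem}

Theorem~\ref{thm:main} treats every $q>2$ and also estimates $\Sigma^*_\bg$. Part (i) removes $\lambda_1$ from the hypothesis, the error and the sample size in \eqref{eq:old}. It also separates $\kappa^4$ from $1/\eps^2$. The second term of $m_0$ is no larger, up to a constant, than the sample size of the \emph{inefficient} estimator of \cite{ACV}.

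Part (ii) shows that the subspace can be estimated consistently at a fixed perturbation level. Its bound is $O(\psi_m)+\eps$ if $\theta=\Omega(1)$, and also for every $\theta$ if $\log m=O(1/\alpha^2)$. Without a limit on running time, neither condition is needed.

\begin{theorem}[Statistical upper bound]\label{ithm:stat}
Under the hypotheses of Theorem~\ref{ithm:alg}(ii), or those of Theorem~\ref{thm:main}(ii) for general $q$, there is an estimator with $\norm{\wh\Pi-\Pi^*}_F^2\le O(\psi_m)+\eps$ with probability $0.99$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{ithm:lb}
Let $\kappa\ge2\sqrt r$, let $\eps$ be below a small constant, and let $n\ge(r\kappa^2/\eps)^2$. Suppose an estimator has error at most $\eps$ with probability $0.9$ on all instances with given $\kappa,\delta,\lambda_r,\lambda_{r+1}$. Then
\[
\eps=\Omega\Big(\frac{\sqrt r\,\alpha}{\sqrt{\log(2rm)}}\Big)
\qquad\text{and}\qquad
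m=\Omega\Big(\frac{(1-\theta)\,r\kappa^2(r+\log n)}{\theta^2\eps^2}\Big).
\]
\end{theorem}

\paragraph{Discussion of the characterization.}
For bounded $r$, in the range where the theorems apply, the minimax error due to the adversary is $\Theta(\alpha/\sqrt{\log m})$. This is sharp in $\kappa$, $\delta$, $m$ and the eigengap. For example, let $r=\lambda_1=1$, $\theta=1/2$, $\kappa=n^{0.1}$, $\delta=n^{-0.2}$, and let $m$ be a large power of $n$. The bounds of \cite{ACV} place the optimal error between $\kappa\delta/\log n$ and $\kappa\delta$. It is $\Theta(\kappa\delta/\sqrt{\log n})$, and it is attained in polynomial time. For fixed finite $q$ and small enough error, $\psi_m$ is sharp for every rank (Theorem~\ref{thm:lb}).

For finite $q$, the efficient and inefficient estimators of \cite{ACV} use a number of samples proportional to $n^{4/q}$ and $n^{2/q}$ respectively, and the authors ask about this gap. Theorem~\ref{thm:main} shows that no power of $n$ is needed. Moreover, if $q$, $\theta\in(0,1)$ and $\lambda_1/\lambda_r$ are fixed, the $\eps$-dependent term of our sample size is statistically optimal. For $r=1$ the other term is then $O(k^2\log n)$ with $k=\kappa^{2q/(q-2)}$. Every $k$-sparse direction is a valid instance, so this is the usual quadratic barrier for sparse PCA under the Planted Clique hypothesis \cite{BR,GMZ}.

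Some gaps remain. For $q=\infty$ and growing rank, our error bounds differ by a factor $O(\sqrt{\min\{r,\log m\}})$. We do not know whether the factor $r$ in the first term of $m_0$ is needed, or whether the dependence of our sample size on the spectrum is optimal for finite $q$. Our lower bounds are minimax, while \cite{ACV} also gives an instance-wise bound. We have not optimized the exponent $12$ or the running time.

\paragraph{Comparison to Prior Work and Related Work.}
The role of $\kappa$, and semidefinite programs that constrain the $q\to2$ norm, come from \cite{ACV,ACCV}. The lower bounds of \cite{ACV} have $\log m$ in the denominator, so they are consistent with our results. To our knowledge, \eqref{eq:old} was the best guarantee for this problem. The closest later work is by d'Orsi, Kothari, Novikov and Steurer \cite{DKNS} and by Novikov \cite{Nov}. They study when a single, exactly sparse spike in isotropic noise can be recovered under perturbations. In that case their sample thresholds are finer than the first term of $m_0$, and we do not improve them.

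Refining a Fantope relaxation \cite{VCLR} by local iterations is an established approach to uncorrupted sparse PCA \cite{WLL,CW}. Using the Laplace transform far from the origin to find a Gaussian variance goes back at least to Matias \cite{Mat}, who considers an independent additive signal in one dimension. We need a version that holds uniformly over analytically sparse directions, withstands an adaptive adversary, and gives gradients accurate enough for local search. Appendix~\ref{app:related} has further references.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Norms and conventions.}
For matrices, $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_*$ are the spectral, Frobenius and nuclear norms, and $\norm\cdot_1$ and $\norm\cdot_\infty$ are entrywise norms. A \emph{frame} is a matrix with $r$ orthonormal columns. Let $p=q/(q-2)$ be the exponent conjugate to $q/2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal and do not depend on $C_0$. Our algorithms commute with rescaling, so \emph{in all lemmas and proofs we take $\lambda_r=1$} and write $a=\kappa\delta=\theta\alpha$. Note that $\kappa\ge1$.

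\paragraph{Diagonally dominated matrices.}
For $\eps_0\in(0,1]$ define
\[
K(\eps_0)=\kappa^2\min\Big\{n^{2/q},\ \Big(\frac{C_0\,r\kappa^2\lambda_1}{\theta^2\lambda_r\,\eps_0}\Big)^{2/(q-2)}\Big\}.
\]
This equals $\kappa^2$ when $q=\infty$. Fix $\eps_0$, and put $K=K(\eps_0)$, $\beta=\theta\sqrt{\eps_0/C_0}$ and
\begin{align*}
\calD&=\{\diag(d):\ d\ge0,\ \norm d_p\le4\kappa^2,\ \norm d_1\le4K\},\\
\calW&=\{U\in\R^{n\times r}:\ UU^\top\preceq D\text{ for some }D\in\calD\}.
\end{align*}
By Schur complements, $UU^\top\preceq D$ is a linear matrix inequality. So $\calW$ is convex and we can optimize over it efficiently. It is closed under right multiplication by matrices of norm at most $1$. H\"older's inequality and duality give
\begin{equation}\label{eq:holder}
\norm{U^\top y}_2\le2\kappa\norm y_q,\qquad\norm{Ux}_1\le2\sqrt K\norm x_2\qquad(U\in\calW).
\end{equation}

\begin{lemma}\label{lem:rotate}
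There is an orthogonal matrix $T$, not depending on the samples, with $\lambda_1\norm{T-I}_F^2=O(\beta^2)$, such that the top-$r$ eigenspace of $\Sigma=T\Sigma^*T^\top$ is spanned by a frame $V\in\calW$.
\end{lemma}

Let $\Pi=VV^\top$, $\Pi^\perp=I-\Pi$, $\Sigma_\bg=\Pi\Sigma$ and $\Sigma_\sm=\Pi^\perp\Sigma$. Then $\Sigma_\bg\succeq\Pi$, $\Sigma_\sm\preceq(1-\theta)\Pi^\perp$, and
\begin{equation}\label{eq:rot}
\norm{\Pi-\Pi^*}_F=O(\beta),\qquad\norm{\Sigma_\bg-\Sigma^*_\bg}_F=O(\lambda_1\beta).
\end{equation}
In the analysis we regard $A_j=TA_j^*\sim\calN(0,\Sigma)$ as the clean samples. Then $\wt A_j=A_j+B_j$, where $B_j=B_j'+B_j''$, $\norm{B_j'}_q\le\delta$ and $B_j''=(I-T)A_j^*$. For $q=\infty$ one can take $T=I$.

\paragraph{Concentration.}
Let $A,\wt A,B,B',B''$ be the $n\times m$ matrices whose columns are these vectors \emph{divided by $\sqrt m$}. Put $\Xi=\Pi^\perp A$. By the polar decomposition, $\Pi A=VHQ^\top$ with $H\succeq0$ and a frame $Q\in\R^{m\times r}$. Define
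\[
\rho=\sqrt{K(r+\log n)/m},\qquad\nu(z)=\norm{\Sigma^{1/2}z}_2+\norm z_1/\sqrt K .
\]

\begin{lemma}\label{lem:conc}
If $m\ge r+\log n$, the following hold together with probability $0.998$.
\begin{enumerate}
\item[(a)] $\big|\norm{A^\top z}_2-\norm{\Sigma^{1/2}z}_2\big|\le O(\rho)\,\nu(z)$ for all $z\in\R^n$.
\item[(b)] $\ip{D,\Xi QQ^\top\Xi^\top}=O(\rho^2)$ and $\ip{D,B'B'^\top}\le4a^2$ for all $D\in\calD$.
\item[(c)] $\norm{\Xi\Xi^\top-\Sigma_\sm}_\infty=O(\sqrt{(\log n)/m})$.
\item[(d)] $\norm{B''}_F=O(\beta)$ and $\max_j\norm{B_j''}_2=O(\beta\sqrt{\log m})$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Computational Upper Bound}\label{sec:upper}

The algorithm has two stages. The first finds a constant-accuracy estimate using the convex program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max\ \ip{M,\wt A}\quad\text{subject to}\quad&
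\begin{pmatrix}X&M\\M^\top&Y\end{pmatrix}\succeq0,\quad X\preceq I_n,\quad Y\preceq I_m,\quad\tr X=\tr Y=r,\\
&X\preceq D\text{ for some }D\in\calD,\quad\norm X_1\le4\sqrt rK .
\end{aligned}
\end{equation}
The objective relaxes the sum of the top $r$ singular values of the data, rather than the sum of their squares. This keeps $\lambda_1$ out of the error.

\begin{algorithm}[H]
\caption{Finding an Initial Frame}\label{alg:init}
\begin{algorithmic}[1]
\State Solve \eqref{eq:sdp} with $K=K(1)$.
\State Output a frame $W_0$ formed by the top $r$ eigenvectors of $X$.
\end{algorithmic}
\end{algorithm}

The second stage is an approximate projected gradient ascent on $\log\det(W^\top\Sigma W)$. It calls an \emph{oracle} $g(z)$ that estimates $\Sigma z$.

\begin{algorithm}[H]
\caption{Refinement with an Oracle $g$}\label{alg:refine}
\begin{algorithmic}[1]
\State Set $W=W_0$ and $\tau=(nm)^{-2}$.
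\For{$n^2m^3$ rounds}
\State Let $R=(W^\top\wt A\wt A^\top W)^{-1/2}$, $Z=WR=[z_1,\dots,z_r]$ and $G=[g(z_1),\dots,g(z_r)]$.\label{line:white}
\State Let $\Gamma=G(W^\top G)^{-1}-W$.
\State Let $\Delta$ be the Frobenius projection of $\tau\Gamma$ onto $\{\Delta:W^\top\Delta=0,\ W+\Delta\in2\calW\}$.
\State Replace $W$ by $(W+\Delta)(I+\Delta^\top\Delta)^{-1/2}$.
\EndFor
\State Recompute $R,G$. Output $\wh\Pi=WW^\top$ and the symmetric part $\wh\Sigma_\bg$ of $\wh\Pi GR^{-1}W^\top$.
\end{algorithmic}
\end{algorithm}

We use two oracles. The \emph{linear oracle} is $g(z)=\wt A\wt A^\top z$, and we run it with $\eps_0=\eps$. The \emph{tilted oracle}, which we run with $\eps_0=(\theta\eps/r)^2$, is
\begin{equation}\label{eq:tilt}
g(z)=\frac1\eta\sum_{j=1}^m\wt\pi_j\wt A_j,\qquad
\wt\pi_j=\min\big\{m^{-3/4},\ \exp(\eta\ip{z,\wt A_j}-t)\big\},\qquad\eta=\frac{\sqrt{\log m}}{100},
\end{equation}
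where $t$ is chosen so that $\sum_j\wt\pi_j=1$. Tilting $\calN(0,\Sigma)$ by $\exp(\eta\ip{z,\cdot})$ moves its mean to $\eta\Sigma z$, while any weighted average of the adversary's perturbations still has $\ell_q$ norm at most $\delta$. The cap on the weights stops a direction $z$ from placing all the weight on a few samples.

The algorithms take $r,q,\kappa$ and the two values of $K$ as input. They do not need $\delta$. We treat the convex programs as solved exactly; inverse polynomial errors only add to the lower-order terms in \eqref{eq:init} and \eqref{eq:step}.

\begin{theorem}\label{thm:main}
Let $q\in(2,\infty]$, $\norm{\Pi^*}_{q\to2}\le\kappa$, $\sqrt r\alpha\le1/C_0$ and $\eps\in(0,1]$. Put
\[
m_0=\frac{C_0\,r}{\theta^2}\Big(K(1)^2\log n+\frac{K(\eps)\,(r+\log n)}{\eps^2}\Big).
\]
Algorithms~\ref{alg:init} and~\ref{alg:refine} run in polynomial time, and with probability $0.99$ their output satisfies
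\[
\norm{\wh\Pi}_{q\to2}\le4\kappa,\qquad\norm{\wh\Pi-\Pi^*}_F^2\le\eps_1,\qquad\norm{\wh\Sigma_\bg-\Sigma^*_\bg}_F^2=O(\lambda_1^2\eps_1)
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] If $m\ge m_0$ and we use the linear oracle, then $\eps_1=O(\sqrt r\alpha)+\eps$.
\item[(ii)] If $m\ge m_0^{12}$, and we use the tilted oracle when $\log m\ge r$ and the linear oracle otherwise, then $\eps_1=O(\psi_m+\min\{\psi_m/\theta,\,r\alpha^2\})+\eps$.
\end{enumerate}
\end{theorem}

The proof rests on four lemmas, which we prove in Appendix~\ref{app:upper}. Each assumes the hypotheses of the theorem, $m\ge m_0$, and the event of Lemma~\ref{lem:conc} for the relevant $\eps_0$. Since $r=\tr\Pi\le4K$, in each of our three uses of $\eps_0$ we have
\begin{equation}\label{eq:small}
\sqrt r\rho+\sqrt r\,a+\beta=O(\theta/\sqrt{C_0}).
\end{equation}
For the tilted oracle this uses $m\ge m_0^{12}$ and $K((\theta\eps/r)^2)\le K(\eps)^3$. These also give $K\log n\le m^{1/4}$.

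\begin{lemma}\label{lem:init}
Algorithm~\ref{alg:init} outputs a frame $W_0\in2\calW$ with $\norm{W_0W_0^\top-\Pi^*}_F\le1/4$.
\end{lemma}

For a frame $W$, let $e(W)=\norm{\Pi^\perp W}_F^2=\frac12\norm{WW^\top-\Pi}_F^2$. Call $W$ \emph{good} if $W\in2\calW$ and $e(W)\le1/2$. With $Z$ and $G$ as in line~\ref{line:white}, put
\[
E=G-\Sigma Z,\qquad U=\Pi^\perp Z,\qquad c=1/144 .
\]
We say that the oracle is \emph{$\gamma$-accurate} if every good $W$ satisfies
\begin{equation}\label{eq:acc}
\norm{Z^\top E}_F^2\le\theta^2\gamma,\qquad\norm{U^\top E}_*\le\theta\big(c\,e(W)+\gamma\big),\qquad\norm{\Pi^\perp G}_F=O(n\sqrt m).
\end{equation}
The next lemma says that $\gamma$ determines the final error.

\begin{lemma}\label{lem:refine}
Suppose $W_0$ is good and the oracle is $\gamma$-accurate with $\gamma\le c^2$. Then every iterate of Algorithm~\ref{alg:refine} is good, and
\[
\norm{\wh\Pi-\Pi}_F^2+\lambda_1^{-2}\norm{\wh\Sigma_\bg-\Sigma_\bg}_F^2=O\big(\gamma+1/(\theta m)\big).
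\]
\end{lemma}

\begin{lemma}\label{lem:linear}
The linear oracle is $\gamma$-accurate with $\gamma=O(\sqrt r\alpha+\eps/\sqrt{C_0})$.
\end{lemma}

\begin{lemma}\label{lem:tilted}
If $m\ge m_0^{12}$, then outside an event of probability $0.001$ the tilted oracle is $\gamma$-accurate with
\[
\gamma=O\Big(\frac{r\alpha}{\eta}+\min\Big\{\frac{r\alpha}{\theta\eta},\,r\alpha^2\Big\}+\frac{\eps}{\sqrt{C_0}}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:conc} once for each stage. The second stage has $K\ge K(1)$, so its set $2\calW$ contains $W_0$. By Lemma~\ref{lem:init} and \eqref{eq:rot}, its projector $\Pi$ satisfies $\norm{W_0W_0^\top-\Pi}_F\le1/2$. Hence $W_0$ is good.

In case (i), Lemma~\ref{lem:linear} gives $\gamma\le c^2$ when $C_0$ is large. Lemma~\ref{lem:refine} and \eqref{eq:rot} then give both error bounds, since $\eps/\sqrt{C_0}$, $1/(\theta m)$ and $\beta^2$ are arbitrarily small multiples of $\eps$. The bound on $\norm{\wh\Pi}_{q\to2}$ follows from \eqref{eq:holder}.

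In case (ii), if $\log m<r$ then $\sqrt r\alpha\le\sqrt2\psi_m$, and case (i) applies. Otherwise $r\alpha/\eta=O(\psi_m)=O(1/C_0)$ and $r\alpha^2\le1/C_0^2$. So Lemma~\ref{lem:tilted} gives $\gamma\le c^2$, and we conclude in the same way.
\end{proof}

\section{Statistical Lower Bound}\label{sec:lower}

We prove the following form of Theorem~\ref{ithm:lb} for all $q>2$.

\begin{theorem}\label{thm:lb}
Let $\kappa\ge2r^{1/2-1/q}$, let $\eps$ be below a small universal constant, and suppose $n\ge N^2$, where $N=\lfloor(r\kappa^2/(40\eps))^{p}\rfloor$. Suppose an estimator achieves $\norm{\wh\Pi-\Pi^*}_F^2\le\eps$ with probability $0.9$, against every adversary, whenever $\Sigma^*=\lambda_r((1-\theta)I+\theta\Pi^*)$ and $\norm{\Pi^*}_{q\to2}\le\kappa$. Then:
\begin{enumerate}
\item[(a)] $\eps=\Omega(\sqrt r\alpha/\sqrt{\log(2rm)})$;
\item[(b)] $\eps=\Omega(\psi_m/\sqrt q)$, provided $q<\infty$ and $N\ge r^{q/2}$;
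\item[(c)] $m=\Omega\big((1-\theta)N(r+\log n)/(\theta^2\eps)\big)$, even if $\delta=0$.
\end{enumerate}
\end{theorem}

\paragraph{Construction.}
As in \cite{ACV}, we turn the subspace toward vectors with many small entries, and we use the local embedding of \cite{VL}. Let $s^2=10\eps/r$. Then $N=\lfloor(\kappa/2s)^{2p}\rfloor\ge100r$, and $\kappa/4\le sN^{1/2-1/q}\le\kappa/2$. For a frame $J\in\R^{(n-r)\times r}$ with at most $N$ nonzero rows, put
\[
V_J=\begin{pmatrix}\sqrt{1-s^2}\,I_r\\ sJ\end{pmatrix},\qquad\Pi_J=V_JV_J^\top,\qquad\Sigma_J=(1-\theta)I+\theta\Pi_J .
\]
H\"older's inequality gives $\norm{\Pi_J}_{q\to2}\le r^{1/2-1/q}+sN^{1/2-1/q}\le\kappa$. The off-diagonal blocks give
\begin{equation}\label{eq:sep}
\norm{\Pi_J-\Pi_{J'}}_F^2\ge s^2\norm{J-J'}_F^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Regress the last $n-r$ coordinates on the first $r$. A sample from $\calN(0,\Sigma_{\pm J})$ can then be written as
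\[
\big(\sqrt{1-\theta s^2}\,\zeta,\ \ \pm tJ\zeta+y\big),\qquad t=\theta s\sqrt{\frac{1-s^2}{1-\theta s^2}}\le\theta s .
\]
Here $\zeta\sim\calN(0,I_r)$, and $y$ is an independent Gaussian whose law is the same for both signs. Couple the two experiments by using the same $(\zeta_j,y_j)$. The adversary deletes the terms $\pm tJ\zeta_j$ whenever all of them have $\ell_q$ norm at most $\delta$, and the two data sets then coincide. By \eqref{eq:sep}, no output is correct for both $J$ and $-J$. So this event has probability at most $0.2$, and Markov's inequality gives
\begin{equation}\label{eq:lb}
\delta\le2\theta s\;\E\max_{j\le m}\norm{J\zeta_j}_q .
\end{equation}

For (a), let the columns of $J$ be constant on disjoint blocks of size $\lfloor N/r\rfloor$. Then $\norm{J\zeta}_q\le\sqrt{2r}\,N^{1/q-1/2}\norm\zeta_\infty$. So \eqref{eq:lb} gives $\kappa\delta=O(\theta s^2\sqrt{r\log(2rm)})$, which is (a).

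For (b), let $F$ be an $N\times r$ standard Gaussian matrix. The Chevet--Gordon inequalities (see \cite{Ver}) give $\E\norm F_{2\to q}=O(\sqrt qN^{1/q}+\sqrt r)$, and $\sigma_{\min}(F)\ge\sqrt N/2$ with probability $0.9$. Since $\sqrt r\le N^{1/q}$, some frame $J=F(F^\top F)^{-1/2}$ has $\norm J_{2\to q}=O(\sqrt qN^{1/q-1/2})$. Also $\E\max_j\norm{\zeta_j}_2=O(\sqrt{r+\log m})$. So \eqref{eq:lb} gives $\kappa\delta=O(\theta s^2\sqrt{q(r+\log m)})$, which is (b).

For (c) we use the packing method of \cite{VL,CMW}, and may assume $\theta<1$. We construct two families of frames with $\norm{J-J'}_F^2\ge r/2$ for all pairs.
\begin{itemize}
\item Two independent uniform frames on the same $N$ rows have $\ip{J,J'}\ge r/2$ with probability $\exp(-\Omega(Nr))$, by concentration on the special orthogonal group. This gives a family of size $\exp(\Omega(Nr))$.
\item Let $N'=r\lfloor N/r\rfloor$. Choose $N'$ disjoint groups of rows of equal size at least $\sqrt n/2$, and assign $N'/r$ groups to each column. Place one entry $\sqrt{r/N'}$ in each group. The Gilbert--Varshamov bound gives $\exp(\Omega(N\log n))$ placements, any two of which differ in at least $N'/4$ groups.
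\end{itemize}
By \eqref{eq:sep}, the projectors in either family are at squared distance at least $5\eps$, so the estimator identifies $J$ with probability $0.9$. Let $\Sigma_0$ be the covariance obtained by setting $s=0$. The Kullback--Leibler divergence of $\calN(0,\Sigma_J)$ from $\calN(0,\Sigma_0)$ is
\[
\tfrac12\tr\big(\Sigma_0^{-1}(\Sigma_J-\Sigma_0)\big)=\frac{\theta^2rs^2}{2(1-\theta)}=\frac{5\theta^2\eps}{1-\theta}.
\]
Fano's inequality, applied to the larger family, gives (c).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACCV} P.~Awasthi, V.~Chatziafratis, X.~Chen, A.~Vijayaraghavan. Adversarially robust low dimensional representations. COLT 2021.
\bibitem{ACV} P.~Awasthi, X.~Chen, A.~Vijayaraghavan. Estimating principal components under adversarial perturbations. COLT 2020. arXiv:2006.00602.
\bibitem{BT} A.~Ben-Tal, M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Math. Finance}, 2007.
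\bibitem{BR} Q.~Berthet, P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT 2013.
\bibitem{BM} C.~Butucea, C.~Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli}, 2005.
\bibitem{CMW} T.~Cai, Z.~Ma, Y.~Wu. Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.}, 2013.
\bibitem{CD} P.~Chao, E.~Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
\bibitem{CW} Y.~Chen, M.~Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025.
\bibitem{DZ} A.~Del Pia, D.~Zhou. A randomized algorithm for sparse PCA based on the basic SDP relaxation. arXiv:2507.09148.
\bibitem{DKNS} T.~d'Orsi, P.~Kothari, G.~Novikov, D.~Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. FOCS 2020. arXiv:2011.06585.
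\bibitem{GMZ} C.~Gao, Z.~Ma, H.~Zhou. Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.}, 2017.
\bibitem{HWY} Y.~He, G.~Wang, Y.~Yang. Sparse principal component analysis with non-oblivious adversarial perturbations. arXiv:2411.05332.
\bibitem{LL} Z.~Liu, P.-L.~Loh. Robust W-GAN-based estimation under Wasserstein contamination. arXiv:2101.07969.
\bibitem{Mat} C.~Matias. Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.} 6:271--292, 2002.
\bibitem{Nes} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 1998.
\bibitem{Nov} G.~Novikov. Sparse PCA beyond covariance thresholding. COLT 2023.
\bibitem{PP} T.~Pittas, A.~Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
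\bibitem{VCLR} V.~Vu, J.~Cho, J.~Lei, K.~Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. NeurIPS 2013.
\bibitem{VL} V.~Vu, J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 2013.
\bibitem{WLL} Z.~Wang, H.~Lu, H.~Liu. Nonconvex statistical optimization: minimax-optimal sparse PCA in polynomial time. arXiv:1408.5352.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Sparse Subspace Estimation.}
Without corruptions, minimax rates for row-sparse subspaces, including the factor $r+\log n$, are due to \cite{VL,CMW}. With corruptions, \cite{DZ} analyzes the basic relaxation for one exactly sparse component, and \cite{HWY} gives mixed-integer programs for a max-min version of that problem.

\paragraph{Wasserstein Contamination.}
The works \cite{LL,CD,PP} bound the \emph{average} displacement of the samples, and their error bounds contain a term that does not decay with $m$. Such an adversary can spend its budget on the tails. Our gain relies on the displacement of each sample being bounded, and on the clean tails being Gaussian.

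\paragraph{Deconvolution.}
Logarithmic rates are familiar from the estimation of an unknown noise level in convolution models \cite{Mat,BM}, where the two summands are independent. The variational form of the capped weights in Appendix~\ref{app:tilt} is an instance of the duality for optimized certainty equivalents \cite{BT}.

\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:rotate}]
We begin with the standard Grothendieck--Pietsch factorization. The $\pi/2$ theorem \cite{Nes} states that $\ip{P,Y}\le\frac\pi2\max\{x^\top Px:x_i^2=Y_{ii}\ \forall i\}$ for all $P,Y\succeq0$. Hence every $Y\succeq0$ satisfies
\[
\ip{\Pi^*,Y}\le\tfrac\pi2\kappa^2\norm{(Y_{ii})_i}_{q/2}=\max\{\ip{\diag(d),Y}:d\ge0,\ \norm d_p\le\tfrac\pi2\kappa^2\}.
\]
By the minimax theorem, one such $d$ works for all $Y$ of trace one, so $\Pi^*\preceq\diag(d)$. If $K=\kappa^2n^{2/q}$, then $\norm d_1\le n^{2/q}\norm d_p\le\frac\pi2K$ and we take $T=I$.

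Otherwise $K=\kappa^2(r\kappa^2\lambda_1/\beta^2)^{p-1}$. Let $t=\pi\beta^2/(2r\lambda_1)\le1/2$, and let $V^*$ be a frame for $\Pi^*$. Obtain $d'$ and $V'$ from $d$ and $V^*$ by zeroing the rows with $d_i\le t$. Then
\[
\norm{d'}_1\le\norm d_p^p\,t^{1-p}\le\tfrac\pi2K,\qquad V'V'^\top\preceq\diag(d'),\qquad\norm{V^*-V'}^2\le t .
\]
Thus $V'^\top V'\succeq(1-t)I$, and the frame $V=V'(V'^\top V')^{-1/2}$ has $VV^\top\preceq2\diag(d')\in\calD$. The principal angles $\phi_i$ between $V$ and $V^*$ have $\sin^2\phi_i\le t$. Let $T$ rotate each principal plane through its angle. Then $\norm{T-I}_F^2=4\sum_i(1-\cos\phi_i)\le4rt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Write $A_1=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. We have $\ip{z,A_1}=\ip{\Sigma^{1/2}z,\Pi\zeta}+\ip{z,\Pi^\perp A_1}$, and the coordinates of $\Pi^\perp A_1$ have variance at most $1$. Since $r\le4K$,
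\begin{equation}\label{eq:width}
\E\sup_{\nu(z)\le1}|\ip{z,A_1}|\le\sqrt r+\sqrt{2K\log(2n)}=O(\sqrt{K\log n}).
\end{equation}
The matrix deviation inequality \cite[Theorem 9.1.1]{Ver} states that, for a standard Gaussian $m\times n$ matrix $F$ and any $\mathcal S\subset\R^n$,
\[
\E\sup_{x\in\mathcal S}\big|\norm{Fx}_2-\sqrt m\norm x_2\big|=O\big(\E\sup_{x\in\mathcal S}|\ip{\zeta,x}|\big).
\]
Taking $\mathcal S=\{\Sigma^{1/2}z:\nu(z)\le1\}$ and using Markov's inequality gives (a).

The matrix $\Xi$ is independent of $Q$. So each row of $\Xi Q$ is a centered Gaussian with covariance at most $I_r/m$. By a union bound, all rows have squared norm $O((r+\log n)/m)$. Since $\tr D\le4K$, this gives the first half of (b). The second half is H\"older's inequality. Part (c) is Bernstein's inequality with a union bound. Finally, each $B_j''$ is a centered Gaussian with $\E\norm{B_j''}_2^2\le\lambda_1\norm{T-I}_F^2=O(\beta^2)$. So (d) follows from Markov's inequality and Gaussian concentration.
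\end{proof}

\section{Computational Upper Bounds}\label{app:upper}

\subsection{The Initial Frame [Proof of Lemma~\ref{lem:init}]}

Let $M^*=VQ^\top$ and $P=QQ^\top$. We first check that $(X,M,Y)=(\Pi,M^*,P)$ is feasible. Only the bound on $\norm\Pi_1$ needs an argument. Write $V=D^{1/2}F$ with $D\in\calD$ and $\norm F\le1$. By Cauchy--Schwarz, $\norm\Pi_1\le\tr D\cdot\norm{FF^\top}_F\le4\sqrt rK$.

Any feasible point factors as $X=F_1F_1^\top$, $Y=F_2F_2^\top$, $M=F_1F_2^\top$. So $\norm M\le1$ and $\norm M_F^2\le r$, and for every matrix $N$ and projector $P'$,
\begin{equation}\label{eq:cs}
|\ip{M,NP'}|\le\sqrt{\ip{X,NN^\top}\ip{Y,P'}}.
\end{equation}
Take an optimal point, and let $h=r-\ip{M,M^*}$, $x=\ip{X,\Pi^\perp}$ and $y=\ip{Y,I-P}$. Then $\norm{M-M^*}_F^2\le2h$. Applying \eqref{eq:cs} with $N=M^*$ and $P'=P$ gives $r-h\le\sqrt{(r-x)(r-y)}$, so $x+y\le2h$. Since $\ip{M^*,\Xi}=0$, optimality gives
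\[
\ip{M^*-M,\Pi A}\le\ip{M,\Xi P}+\ip{M,\Xi(I-P)}+\ip{M-M^*,B}.
\]

We bound the left side first. Every $z$ in the range of $V$ has $\nu(z)\le3\norm{\Sigma^{1/2}z}_2$. So Lemma~\ref{lem:conc}(a) and \eqref{eq:small} give $H\succeq(1-\theta/4)I$. The symmetric part of $I-V^\top MQ$ is positive semidefinite with trace $h$. Hence the left side, which equals $\ip{I-V^\top MQ,H}$, is at least $(1-\theta/4)h$.

On the right side, \eqref{eq:cs} and Lemma~\ref{lem:conc}(b,d) bound the first term by $O(\sqrt r\rho)$ and the third by $O(\sqrt ra+\beta\sqrt h)$. Lemma~\ref{lem:conc}(c) gives
\[
\ip{X,\Xi\Xi^\top}\le(1-\theta)x+u,\qquad u=O\big(\sqrt rK\sqrt{(\log n)/m}\big)=O(\theta/\sqrt{C_0}).
\]
Let $v=1-\theta/2$, so that $v^2\ge1-\theta$. By \eqref{eq:cs}, the second term is at most
\[
\sqrt{(v^2x+u)y}\le\tfrac12(vx+u/v+vy)\le vh+u .
\]
Altogether,
\begin{equation}\label{eq:init}
\theta h/4\le O(u+\sqrt r\rho+\sqrt ra+\beta\sqrt h).
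\end{equation}
By \eqref{eq:small}, it follows that $x\le2h=O(1/\sqrt{C_0})$.

The eigenvalues of $X$ lie in $[0,1]$ and sum to $r$, and the top $r$ of them sum to at least $r-x$. So the $r$th is at least $1/4$, which gives $W_0W_0^\top\preceq4X$ and $W_0\in2\calW$. Also $\norm{W_0W_0^\top-X}_*\le2x$, so $e(W_0)\le3x$. The lemma follows from \eqref{eq:rot}. \qed

\subsection{Convergence of the Refinement [Proof of Lemma~\ref{lem:refine}]}

We first record the effect of the whitening in line~\ref{line:white}.

\begin{claim}\label{clm:white}
Let $W$ be good. Then $R$ is well defined, $\frac12I\preceq Z^\top\Sigma Z\preceq2I$, $\norm R\le2$ and $\norm{R^{-1}}^2\le2\lambda_1$. Moreover $Z\in4\calW$, $U\in6\calW$ and $\norm U_F^2\le4e(W)$. For unit $x$, we have $\nu(Zx)\le10$, $\nu(\Pi Zx)\le6$ and $\nu(Ux)\le14$.
\end{claim}

\begin{proof}
We have $W^\top\Sigma W\succeq W^\top\Pi W\succeq I/2$. So for $z$ in the range of $W$, both $\norm z_2$ and $\nu(z)$ are $O(\norm{\Sigma^{1/2}z}_2)$. Lemma~\ref{lem:conc} then gives $\norm{\wt A^\top z}_2=(1\pm O(\rho+a+\beta))\norm{\Sigma^{1/2}z}_2$. Thus $R$ exists, and since $\wt A^\top Z$ is a frame, the bounds on $Z^\top\Sigma Z$ and $R$ follow. Next, $Z=WR\in4\calW$ and $\Pi Z=V(V^\top Z)\in2\calW$, so $U=Z-\Pi Z\in6\calW$. Also $\norm U_F\le\norm R\norm{\Pi^\perp W}_F$. The bounds on $\nu$ follow from \eqref{eq:holder}, because $\Pi$ commutes with $\Sigma$.
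\end{proof}

Fix a good $W$ and write $e=e(W)$. Let $S=W^\top\Pi^\perp W$. Its eigenvalues $s_i$ lie in $[0,1/2]$ and sum to $e$.

\paragraph{Correlation with the subspace.}
By \eqref{eq:acc}, $\norm{Z^\top E}\le c\theta$. So $Z^\top G=Z^\top\Sigma Z+Z^\top E$ has an inverse of norm at most $4$, and this inverse is within $8c\theta$ of $(Z^\top\Sigma Z)^{-1}$. In particular $\Gamma$ is well defined. Since $W^\top\Gamma=0$,
\[
\ip{\Gamma,\Pi W}=-\ip{\Gamma,\Pi^\perp W}=e-\tr\big[U^\top G\,(Z^\top G)^{-1}\big].
\]
Here $U^\top G=U^\top\Sigma U+U^\top E$ and $\norm{U^\top\Sigma U}_*\le4e$. So the trace is within $32c\theta e+4\norm{U^\top E}_*$ of
\[
\tr\big[U^\top\Sigma U(Z^\top\Sigma Z)^{-1}\big]=\tr\big[N_0(M_0+N_0)^{-1}\big]=r-\tr\big[M_0(M_0+N_0)^{-1}\big],
\]
where
\begin{equation}\label{eq:MN}
M_0=W^\top\Sigma_\bg W\succeq I-S,\qquad N_0=W^\top\Sigma_\sm W\preceq(1-\theta)S .
\end{equation}
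The last two expressions show that this quantity decreases in $M_0$ and increases in $N_0$. It is therefore at most
\[
\sum_i\frac{(1-\theta)s_i}{1-\theta s_i}=e-\sum_i\frac{\theta s_i(1-s_i)}{1-\theta s_i}\le e-\frac{\theta e}2 .
\]
Using \eqref{eq:acc} and $36c=1/4$, we obtain
\begin{equation}\label{eq:corr}
\ip{\Gamma,\Pi W}\ge\theta(e/4-4\gamma).
\end{equation}

\paragraph{Size of the step.}
From $\Gamma=G(Z^\top G)^{-1}R-W$ we get $\norm{\Pi^\perp\Gamma}_F=O(n\sqrt m)$. Since $W^\top\Gamma=0$ and $\norm{\Pi(I-WW^\top)}_F^2=e\le1/2$, we have $\norm{\Pi\Gamma}_F^2\le\norm\Gamma_F^2/2$. Hence $\norm\Gamma_F=O(n\sqrt m)$.

\paragraph{One round.}
The set onto which we project contains $0$, so $\norm\Delta_F\le\tau\norm\Gamma_F$. It also contains $\Delta^*=(I-WW^\top)\Pi W$, because $W+\Delta^*=WS+\Pi W\in\calW+\calW=2\calW$. Therefore $\ip{\tau\Gamma-\Delta,\Delta^*-\Delta}\le0$. As $W^\top\Gamma=W^\top\Delta=0$, this gives
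\[
-\ip{\Delta,\Pi^\perp W}=\ip{\Delta,\Delta^*}\ge\tau\ip{\Gamma,\Pi W}-\tau^2\norm\Gamma_F^2 .
\]
The next iterate $W^+$ is a frame, obtained from $W+\Delta$ by right multiplication with a contraction. So $W^+\in2\calW$, and by \eqref{eq:corr},
\begin{equation}\label{eq:step}
e(W^+)\le\norm{\Pi^\perp(W+\Delta)}_F^2\le e-2\tau\ip{\Gamma,\Pi W}+3\tau^2\norm\Gamma_F^2\le\Big(1-\frac{\tau\theta}2\Big)e+\frac{\tau\theta}2e_*,
\end{equation}
where $e_*=16\gamma+O(1/(\theta m))\le1/2$. By induction all iterates are good. The last one has $e(W)\le e_*+\exp(-\theta m/2)=O(\gamma+1/(\theta m))$.

\paragraph{Covariance recovery.}
We have $\wh\Pi GR^{-1}W^\top-\wh\Pi\Sigma\wh\Pi=WR^{-1}(Z^\top E)R^{-1}W^\top$, whose Frobenius norm is at most $2\lambda_1\sqrt\gamma$. Also $\norm{\wh\Pi\Sigma\wh\Pi-\Pi\Sigma\Pi}_F\le2\lambda_1\norm{\wh\Pi-\Pi}_F$. Taking the symmetric part does not increase the error. \qed

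\subsection{The Linear Oracle [Proof of Lemma~\ref{lem:linear}]}

Fix a good $W$ and write $e=e(W)$. We use Claim~\ref{clm:white} and Lemma~\ref{lem:conc} throughout. We have
\[
E=(AA^\top-\Sigma)Z+B\wt A^\top Z+AB^\top Z .
\]
The matrices $\wt A^\top Z$, $A^\top Z$ and $A^\top\Pi Z$ have spectral norm $O(1)$. Moreover $\norm{Z^\top(AA^\top-\Sigma)Z}=O(\rho)$ and $\norm{B^\top Z}_F=O(a+\beta)$. Hence $\norm{Z^\top E}_F=O(\sqrt r\rho+a+\beta)$. Next,
\[
U^\top E=\underbrace{U^\top(AA^\top-\Sigma)U}_{T_1}+\underbrace{(U^\top\Xi Q)(Q^\top A^\top\Pi Z)}_{T_2}+\underbrace{U^\top B\wt A^\top Z}_{T_3}+\underbrace{U^\top AB^\top Z}_{T_4}.
\]
Let $x_1,\dots,x_r$ be an orthonormal eigenbasis of $T_1$. Applying Lemma~\ref{lem:conc}(a) to each $Ux_i$ gives the first and last of the following bounds, and parts (b) and (d) give the others:
\begin{align*}
\norm{T_1}_*&=\textstyle\sum_iO(\rho\norm{Ux_i}_2+\rho^2)=O(\sqrt r\rho),\\
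\norm{T_2}_*&=O(\sqrt r\norm{U^\top\Xi Q}_F)=O(\sqrt r\rho),\\
\norm{T_3}_*&\le\sqrt r\norm{U^\top B'}_F+\norm U_F\norm{B''}_F=O(\sqrt ra+\beta\sqrt e),\\
\norm{T_4}_*&\le\norm{A^\top U}_F\norm{B^\top Z}_F=O\big((\sqrt e+\sqrt r\rho)(a+\beta)\big).
\end{align*}
By the AM--GM inequality, $\norm{U^\top E}_*\le c\theta e+O(\sqrt r(a+\rho)+\beta^2/\theta)$. In view of \eqref{eq:small}, the first two conditions of \eqref{eq:acc} hold with
\[
\gamma=O\big(\sqrt r(a+\rho)/\theta+\beta^2/\theta^2\big)=O(\sqrt r\alpha+\eps/\sqrt{C_0}).
\]
Finally, Lemma~\ref{lem:conc}(c,d) and $\delta\le1$ give
\begin{equation}\label{eq:crude}
\norm{\Pi^\perp\wt A}_F\le\norm\Xi_F+\norm B_F=O(\sqrt n).
\end{equation}
This implies the third condition, since $\norm{\wt A^\top Z}=1$. \qed

\subsection{The Tilted Oracle [Proof of Lemma~\ref{lem:tilted}]}\label{app:tilt}

Let $\mathcal P$ be the set of probability vectors on $[m]$ with entries at most $m^{-3/4}$. For $x\in\R^n$ define
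\[
f_x(\pi)=\sum_j\pi_j\ip{x,A_j}-\sum_j\pi_j\log(m\pi_j),\qquad L(x)=\max_{\pi\in\mathcal P}f_x(\pi).
\]
Define $\wt f_x$ and $\wt L$ in the same way from the perturbed samples. By the Lagrange conditions, the vector $\wt\pi$ in \eqref{eq:tilt} maximizes $\wt f_{\eta z}$ over $\mathcal P$. Without the cap, $L$ would be the empirical cumulant generating function. With the cap, it converges uniformly.

\begin{claim}\label{clm:cgf}
With probability $0.999$, every $x$ with $\nu(x)\le24\eta$ satisfies $|L(x)-\frac12x^\top\Sigma x|\le\xi$, where $\xi=O(m^{-1/10})$.
\end{claim}

\begin{proof}
Let $\mu=m^{1/4}$ and $\phi(y)=\max_{0\le w\le\mu}(wy-w\log w)$. Dualizing the constraint $\sum_j\pi_j=1$ gives
\[
L(x)=\min_{t\in\R}\Phi_x(t),\qquad\Phi_x(t)=t+\frac1m\sum_j\phi(\ip{x,A_j}-t).
\]
The function $\phi$ is convex and $\mu$-Lipschitz. It lies between $0$ and $\exp(y-1)$, and equals $\exp(y-1)$ when that number is at most $\mu$. Hence
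\[
0\le\exp(y-1)-\phi(y)\le\exp(2y-2)/\mu .
\]
Let $v=x^\top\Sigma x\le(24\eta)^2\le\frac18\log m$, and consider $t=v/2-1+s$ with $|s|\le1$. The Gaussian moment generating function gives
\[
\big|\E\Phi_x(t)-v/2-(s-1+\exp(-s))\big|\le\exp(v+2)/\mu=O(m^{-1/8}).
\]
All these $t$ have $|t|=O(\log m)$. Symmetrization, the contraction inequality applied to $\phi-\phi(0)$, and \eqref{eq:width} give
\[
\E\sup_{x,t}|\Phi_x(t)-\E\Phi_x(t)|=O\Big(\frac{\mu}{\sqrt m}\big(\eta\sqrt{K\log n}+\log m\big)\Big)=O(m^{-1/10}),
\]
where we used $K\log n\le m^{1/4}$. So with probability $0.999$, $\Phi_x(t)$ is within $\xi$ of $v/2+(s-1+\exp(-s))$ for all such $x$ and $s$. The term in parentheses is nonnegative, vanishes at $s=0$, and exceeds $1/3$ at $s=\pm1$. Since $\xi<1/6$ and $\Phi_x$ is convex, its minimum is attained with $|s|\le1$, and it is within $\xi$ of $v/2$.
\end{proof}

Assume this event and fix a good $W$. Call $u$ a \emph{test vector} if $u=Zy$ or $u=Uy$ for a unit vector $y$. By Claim~\ref{clm:white}, \eqref{eq:holder} and Lemma~\ref{lem:conc}(d), all test vectors satisfy
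\begin{equation}\label{eq:b}
\max_j|\ip{u,B_j}|\le b,\qquad\text{where }b=O(a+\beta\eta).
\end{equation}
The adversary changes both the points being averaged and their weights. The next claim controls the two effects together.

\begin{claim}\label{clm:grad}
Let $\omega=2\min\{b/\eta,b^2\}+2\xi/\eta^2$. For every column $z$ of $Z$, test vector $u$ and $s\in(0,1]$,
\[
\ip{u,g(z)-\Sigma z}\le\frac b\eta+\frac\omega s+\frac s2\,u^\top\Sigma u .
\]
\end{claim}

\begin{proof}
Let $x=\eta z$, let $\pi$ maximize $f_x$, and put $\chi=f_x(\pi)-f_x(\wt\pi)$. Since $\wt\pi$ maximizes $\wt f_x$, \eqref{eq:b} gives $\chi\le\eta b\norm{\pi-\wt\pi}_1$. By Pinsker's inequality, $f_x$ is $1$-strongly concave in $\ell_1$, so $\chi\ge\frac12\norm{\pi-\wt\pi}_1^2$. Also $\norm{\pi-\wt\pi}_1\le2$. Together these give $\chi\le2\min\{\eta b,\eta^2b^2\}$. Now
\[
L(x+\eta su)\ge f_{x+\eta su}(\wt\pi)=L(x)-\chi+\eta s\sum_j\wt\pi_j\ip{u,A_j}.
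\]
By Claim~\ref{clm:white}, we may apply Claim~\ref{clm:cgf} at both $x$ and $x+\eta su$. This gives
\[
\eta s\sum_j\wt\pi_j\ip{u,A_j}\le\chi+2\xi+\eta^2s\,u^\top\Sigma z+\tfrac12\eta^2s^2\,u^\top\Sigma u .
\]
Divide by $\eta^2s$ and add the inequality $\eta^{-1}\sum_j\wt\pi_j\ip{u,B_j}\le b/\eta$.
\end{proof}

We now verify \eqref{eq:acc}. Note that $\eta=\Omega(1)$ and $b/\eta=O(a/\eta+\beta)$. Considering the cases $\beta\eta\le a$ and $\beta\eta>a$ separately shows that
\[
\omega=O(\min\{a/\eta,a^2\}+\beta+\xi).
\]
In particular $\omega\le1$. Let $E_i=g(z_i)-\Sigma z_i$. Taking $s=\sqrt\omega$ and $u=Zy$ in Claim~\ref{clm:grad} gives $\norm{Z^\top E_i}_2=O(b/\eta+\sqrt\omega)=O(\sqrt\omega)$. Hence $\norm{Z^\top E}_F^2=O(r\omega)$.

There is an orthonormal basis $y_1,\dots,y_r$ of $\R^r$ with $\norm{U^\top E}_*=\sum_i\ip{Uy_i,E_i}$. Take $s=c\theta/2$ and $u=Uy_i$, and use $\tr(U^\top\Sigma U)\le4e(W)$. We get
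\[
\norm{U^\top E}_*\le\frac{rb}\eta+\frac{2r\omega}{c\theta}+c\theta\,e(W).
\]
So the first two conditions of \eqref{eq:acc} hold with $\gamma=O(rb/(\theta\eta)+r\omega/\theta^2)$. This is the value in the lemma, because
\[
a=\theta\alpha,\qquad r\beta/\theta^2=\eps/\sqrt{C_0},\qquad r\xi/\theta^2=O\big(r/(\theta^2m_0)\big)=O(\eps/C_0).
\]
Finally, \eqref{eq:crude} gives $\norm{\Pi^\perp\wt A_j}_2=O(\sqrt{nm})$ for each $j$. Hence $\norm{\Pi^\perp G}_F=O(\sqrt{rnm})=O(n\sqrt m)$. \qed

\section{Statistical Upper Bound (computationally inefficient estimator)}

\begin{proof}[Proof of Theorem~\ref{ithm:stat}]
If $\log m<r$, use Theorem~\ref{thm:main}(i). Otherwise take $\eps_0=(\theta\eps/r)^2$, and assume the events of Lemma~\ref{lem:conc} for both stages and of Claim~\ref{clm:cgf}. Call a frame $W\in2\calW$ a \emph{candidate} if $\norm{WW^\top-W_0W_0^\top}_F\le1/2$. Since $\norm{W_0W_0^\top-\Pi}_F\le1/2$, the frame $V$ is a candidate and every candidate is good. Give each candidate the score
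\[
\inf_{Z'}\Big\{\frac2{\eta^2}\sum_{i=1}^r\wt L(\eta z_i')-\log\det(Z'^\top Z')\Big\},
\]
where $Z'=[z_1',\dots,z_r']$ ranges over the matrices $ZF$ with $F$ invertible and $\norm F\le2$. Output $\wh\Pi=WW^\top$ for a candidate $W$ whose score is within $1/m$ of the supremum.

By \eqref{eq:b}, $|\wt L(\eta z_i')-L(\eta z_i')|\le2\eta b$. By Claim~\ref{clm:cgf}, replacing the first term in braces by $\tr(Z'^\top\Sigma Z')$ therefore changes the score by $O(r(b/\eta+\xi))$. After this replacement, the expression equals
\[
\log\det(W^\top\Sigma W)+\tr N-\log\det N,\qquad N=Z'^\top\Sigma Z'.
\]
It is minimized at $N=I$, which is attainable by Claim~\ref{clm:white}. So every score is within $O(r(b/\eta+\xi))$ of $\log\det(W^\top\Sigma W)+r$.

In the notation of \eqref{eq:MN}, $\det M_0=\det(V^\top\Sigma V)\det(I-S)$. The quantity $\det(I+M_0^{-1}N_0)$ decreases in $M_0$ and increases in $N_0$. Hence
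\[
\frac{\det(W^\top\Sigma W)}{\det(V^\top\Sigma V)}\le\prod_i(1-s_i)\Big(1+\frac{(1-\theta)s_i}{1-s_i}\Big)=\prod_i(1-\theta s_i)\le\exp(-\theta\,e(W)).
\]
Comparing the scores of the output and of $V$ gives
\[
e(W)=O\big(r(b/\eta+\xi+1/m)/\theta\big)=O(\psi_m+\eps/\sqrt{C_0}).
\]
The theorem follows from \eqref{eq:rot}.
\end{proof}

\end{document}
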